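\documentclass[aps,prx,reprint,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\id}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Nearly linear worst-case overhead in quantum metrology with few-qubit measurements}
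\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive single-qubit measurements approach the multi-parameter quantum Cram\'er--Rao bound of every $n$-qubit pure-state model with a sample overhead of at most $4n$, and a constant overhead suffices for typical states. We prove that the linear overhead is nearly optimal in the worst case, even when many qubits can be measured jointly. We consider protocols that act on one copy at a time and measure each qubit once, in adaptively chosen blocks of at most $r$ qubits. For $r=n^{o(1)}$, there are pure-state models whose quantum Cram\'er--Rao bound is attained by a global measurement, while every such protocol needs $n^{1-o(1)}$ times as many copies for locally unbiased estimation. A polynomial overhead also occurs in the sensing of local fields. There is a probe that beats the standard quantum limit by a factor of about $\sqrt n$ for $\sqrt n$ field components at once, yet retains at most a polylogarithmic advantage in total error under adaptive single-qubit readout. Both constructions are probabilistic. They rest on a connection to Bayesian inference, in which a measurement that is forced to reveal a hidden variable loses the conjugate phases.
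\end{abstract}
\maketitle

\emph{Introduction.---}
The precision of a quantum sensor depends both on its state and on how that state is read out. The quantum Cram\'er--Rao bound (CRB) gives the limit set by the state, in terms of its quantum Fisher information (QFI)~\cite{helstrom,braunstein}. For one parameter encoded in a pure state, the readout can be simple: the bound is reached by measuring the qubits one after another with classical feedback~\cite{walgate,zzj}.

With many parameters, the known general methods that come within a constant factor of the bound use entangling circuits. They include measurements in random Clifford bases~\cite{zhouchen} or in a few Haar-random bases~\cite{liliu,xiao}. Shallow circuits also work~\cite{ducomplexity}, and two staggered layers of Clifford unitaries on blocks of $\calO(\log n)$ qubits are already enough~\cite{cho}.

Mao, Chen, Huang, Preskill, and Zhou~\cite{mao} showed how much can be done without such circuits. They converted protocols for state certification~\cite{hps,gho,ducert,cls} into protocols for metrology. With single-qubit measurements, they obtained a constant sample overhead for typical states and an overhead of $4n$ for all pure states. The only published lower bound we know that covers all adaptive protocols is the factor $2$ implied by the Gill--Massar inequality~\cite{gillmassar}, and that factor applies to global measurements too. The gap matters, because $n$ is also the largest factor that entanglement can gain in the sensing of local phases. We therefore ask:
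\begin{center}
\emph{How much precision must few-qubit measurements give up in the worst case?}
\end{center}

We show that the loss is a factor $n^{1-o(1)}$. The bound covers arbitrary measurements on disjoint blocks of $n^{o(1)}$ qubits of a single copy. The blocks and the measurements may depend on the model and on all earlier outcomes. The parameters in our models are compatible, so a global measurement attains the quantum CRB exactly and the entire loss is due to the restricted readout. The overhead in Ref.~\cite{mao} thus has the optimal exponent. There is also a sharp contrast with Ref.~\cite{cho}: two overlapping layers of logarithmic blocks give a constant overhead, whereas one layer can lose almost a factor $n$, even with adaptivity.

We then turn to a network of qubits sensing local $Z$ fields. There we find a probe with a polynomial advantage over all product probes, almost none of which survives adaptive single-qubit readout.

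\emph{Quantum metrology with few-qubit measurements.---}
A model is a smooth family of $n$-qubit states $\ket{\psi(\theta)}$ with $\theta\in\bR^m$, which we study near $\theta=0$. A positive operator-valued measure (POVM) $\calM=\{M_y\}$ has outcome probabilities $p_y=\bra\psi M_y\ket\psi$. The classical Fisher information (CFI) and QFI matrices are
\begin{align}
I(\calM)_{ij}&=\sum_{y:\,p_y>0}\frac{\partial_ip_y\,\partial_jp_y}{p_y},\\
J_{ij}&=4\operatorname{Re}\bra{\partial_i\psi}\big(\id-\proj\psi\big)\ket{\partial_j\psi}.
\end{align}
We assume that $J$ is invertible. The mean squared error matrix $V$ of a locally unbiased estimator satisfies $V\succeq I^{-1}\succeq J^{-1}$. We say that $\calM$ has \emph{overhead} $K$ if $I(\calM)\succeq J/K$.

An \emph{$r$-qubit protocol} proceeds in steps. Each step selects a nonempty block of at most $r$ unmeasured qubits and applies any POVM with finitely many outcomes to that block. These qubits are not used again. Both choices may depend on the model, on earlier outcomes, and on classical randomness. There is no limit on classical computation.

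We will bound $\Tr(J^{-1}I)$, which counts how many parameters' worth of information a measurement collects. It equals $m$ when the quantum CRB is attained. Suppose that it is at most $\Gamma$ for every $r$-qubit protocol. Then the overhead is at least $m/\Gamma$. Moreover, let $N_s$ copies be measured one after another, with feedback allowed between copies. The chain rule for the CFI and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mse}
\Tr(JV)\ge\frac{m^2}{N_s\Gamma},
\end{equation}
compared with $m/N_s$ at the quantum CRB.

\emph{Relation to Bayesian inference.---}
Write $\ket{\partial_i\psi}=\mathrm i\ket{u_i}$. For any real numbers $\hat x_i(y)$,
\begin{equation}\label{eq:residual-main}
\Tr I(\calM)\le4\sum_{y,i}\big\|M_y^{1/2}\big(\ket{u_i}-\hat x_i(y)\ket\psi\big)\big\|^2 .
\end{equation}
To interpret this inequality, picture $\ket{\psi(\theta)}$ as a superposition of branches labeled by $x\in\bR^m$, with phases $e^{\mathrm i\theta\cdot x}$. If the outcome $y$ identifies $x$, only an overall phase is left and the right side vanishes. The next lemma realizes this picture with the branches replaced by \emph{mixed} product states of our choice.

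\begin{lemma}[Informal]\label{lem:informal}
Let $x\in\bR^m$ be a standard Gaussian vector, encoded in a product of $n$ sufficiently mixed qubits. There is an $m$-parameter pure-state model on $n$ qubits, with attainable quantum CRB, such that every sequential protocol $\calM$ satisfies
\begin{equation}
\Tr\big(J^{-1}I(\calM)\big)=\calO(1+\mmse).
\end{equation}
Here $\mmse$ is the minimum mean squared error for inferring $x$ when $\calM$ is run on the product state and stopped after a small fraction of the qubits.
\end{lemma}

The formal statements are in Appendix~\ref{app:embedding}. The proof uses the familiar fact that the small marginals of a random vector are close to their averages~\cite{psw}. The unmeasured qubits then act as a purification of the measured ones, whichever qubits the protocol selects.

\emph{Lower bound.---}
We need an encoding from which \emph{every} $r$-qubit protocol reveals $x$ almost exactly, including a protocol designed to avoid doing so. Constructing one gives our main result.

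\begin{theorem}[Few-qubit lower bound]\label{thm:main}
There is a constant $C$ such that the following holds for large $n$. Let $1\le r\le n$ and
\begin{equation}\label{eq:gamma}
\Gamma=\exp\Big(C\sqrt{\log n\,\log(r\log n)}\Big).
\end{equation}
For every $m\le n/\Gamma$ there is an $m$-parameter pure-state model on $n$ qubits such that, at $\theta=0$, a global measurement has $I=J$, while every $r$-qubit protocol has
\begin{equation}
\Tr\big(J^{-1}I(\calM)\big)\le\Gamma .
\end{equation}
\end{theorem}

See Theorem~\ref{thm:formal} in Appendix~\ref{app:lower}. Estimating one parameter at a time~\cite{zzj} has overhead $m$. On these models, no $r$-qubit protocol improves on that strategy by more than a factor $\Gamma$. Taking $m=\lfloor n/\Gamma\rfloor$ and using the upper bound of Ref.~\cite{mao} gives the following.

\begin{corollary}\label{cor:main}
Let $K(n,r)$ be the best overhead of $r$-qubit protocols in the worst case over $n$-qubit pure-state models. If $r=n^{o(1)}$, then
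\begin{equation}
n^{1-o(1)}\le K(n,r)\le4n .
\end{equation}
For every $\epsilon>0$ there is $\epsilon'>0$ such that $K(n,r)\ge n^{1-\epsilon}$ for all $r\le n^{\epsilon'}$ and large $n$.
\end{corollary}

The proof has to overcome three obstacles. First, a joint measurement can ignore a signal carried by individual qubits. For example, a Bell measurement of two maximally mixed qubits is insensitive, to first order, to their Bloch vectors. We therefore use qubits with excitation probability $1/(8r)$. A block then rarely holds two excitations, and every rank-one POVM on it must respond to some population or coherence.

Second, signals that are linear in $x$ are too weak. They leave an error of order $m^2/n$, which limits the argument to an overhead of about $\sqrt n$. We instead encode $x$ at a geometric sequence of frequencies, as in phase estimation~\cite{kitaev}.

Third, the protocol chooses the order in which it reads the signals. If it read a high frequency first, it could narrow $x$ down to a few distant candidates. It could then keep two of them equally likely, using the decision-tree bases of Refs.~\cite{gho,mao}. To prevent this, we store each frequency in the phases of faint fringes on the distribution of an auxiliary Gaussian vector $w$. The qubits depend only on $w$. A fringe stays invisible until its coordinate of $w$ has been resolved, and the coordinates carrying higher frequencies are coupled more weakly to the qubits. The frequencies therefore appear in increasing order under every protocol.

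A protocol can still protect a few directions of $x$, and it can change those directions as it goes. We show that the directions protected after one frequency appears must lie close to those protected before. The error therefore grows by at most a constant factor per frequency, while the precision in all other directions grows by a much larger factor.

The closest earlier argument is the lower bound of Ref.~\cite{gho} for certification with little adaptivity, where measurement dephases a superposition of random product states. Our fringed Gaussians resemble the distributions in continuous learning with errors~\cite{clwe}. Following a posterior as observations accumulate is in the spirit of stochastic localization~\cite{eldan}.

\emph{Field sensing example.---}
The parameters in Theorem~\ref{thm:main} are encoded nonlocally. Consider instead a sensor network~\cite{proctor} in which
\begin{equation}\label{eq:fields}
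\ket{\psi(\theta)}=e^{\mathrm i\sum_i\theta_iG_i}\ket\psi,\qquad G_i=\sum_{j=1}^n\Xi_{ji}Z_j .
\end{equation}
The columns of the real $n\times m$ matrix $\Xi$ are orthonormal field patterns. Every product probe has $J\preceq4\id$, which is the standard quantum limit. The probe $\ket+^{\otimes n}$ reaches it with single-qubit readout.

\begin{theorem}[Local fields]\label{thm:fields}
For large $n$ and $m=\lfloor\sqrt n\rfloor$, there are a probe $\ket\psi$ and patterns $\Xi$ with the following properties at every $\theta$. A global measurement attains
\begin{equation}
I=J\succeq\Omega\big(\sqrt n/\log n\big)\,\id,
\end{equation}
whereas every $1$-qubit protocol has
\begin{equation}
\Tr I(\calM)=\calO(m\log^3n).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:fields}. For this probe, $N_s\Tr V$ is $\calO(\log n)$ with global readout and $\Omega(\sqrt n/\log^3n)$ with single-qubit readout. An unentangled probe gives $m/4\approx\sqrt n/4$. The QFI matrix alone can therefore overstate, by a polynomial factor, the advantage available to a network that reads its sensors individually.

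\emph{Summary and outlook.---}
We have determined the exponent of the worst-case overhead of pure-state metrology with measurements on disjoint few-qubit blocks. The constant overhead enjoyed by typical states cannot be extended to all states unless the blocks have polynomial size.

Several questions remain. For polylogarithmic $r$, our bound differs from $4n$ by a factor $\exp\calO(\sqrt{\log n\log\log n})$, and we do not know which side can be improved. Our states are random vectors with no known efficient preparation, so it would be useful to know whether states of low circuit complexity can be as hard. The proofs do not cover protocols that return to a qubit after a weak measurement, or blocks containing qubits from different copies. Finally, for local fields the worst-case overhead of single-qubit protocols is only known to lie between about $\sqrt n$ and $n$.

\onecolumngrid
\newpage
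\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}

\section{Preliminaries}\label{app:prelim}

\subsection{Conventions}

Throughout, $n$ is large, logarithms are natural, and
\begin{equation}
\Lambda=r\lceil\log n\rceil .
\end{equation}
We write $X\lesssim Y$ if $X\le\Lambda^{C}Y$ for an absolute constant $C$. A quantity is \emph{negligible}, written $\negl$, if it decays faster than every power of $n$, uniformly in $r$, $m$, and the protocol. The Euclidean norm is $|\cdot|$. The symbol $\norm\cdot$ denotes the operator norm of a matrix or the norm of a ket. The quadratic Wasserstein distance is $W_2$.

It suffices to treat deterministic protocols that use rank-one POVMs and measure every qubit. Indeed, recording the random seed, splitting effects into rank-one pieces, and measuring leftover qubits cannot decrease the CFI. Once the seed is recorded, the CFI is an average over deterministic protocols.

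We also recall a sufficient condition for attaining the quantum CRB~\cite{matsumoto}. Suppose that the vectors $\ket{\partial_i\psi}$ are orthogonal to $\ket\psi$ and have real inner products. Choose an orthonormal basis $\{\ket z\}$ of the real span of $\ket\psi$ and these vectors, with $\langle z|\psi\rangle\ne0$ for all $z$. Completing it to a projective measurement gives $I_{ij}=4\sum_z\langle z|\partial_i\psi\rangle\langle z|\partial_j\psi\rangle=J_{ij}$.

\subsection{Probabilistic tools}

A probability measure is \emph{$\alpha$-log-concave} if it has density proportional to $e^{-U}$ on a convex subset of an affine space, with $\nabla^2U\succeq\alpha\id$ on that set. Point masses are included. We use the following standard facts.

\begin{itemize}
\item[(F1)] If $\nabla^2U\succeq H\succ0$, then $\Var f\le\E[\nabla f^TH^{-1}\nabla f]$~\cite{bl}. If $x_*$ is the mean or the mode of an $\alpha$-log-concave measure in dimension $p$, then $\E|x-x_*|^2\le p/\alpha$. (For the mode, integrate $\operatorname{div}[(x-x_*)e^{-U}]$.) Concentration of Lipschitz functions~\cite{bgl} then gives $\Pr[|x-x_*|>(\sqrt p+t)/\sqrt\alpha]\le e^{-t^2/2}$.

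\item[(F2)] If two $\alpha$-log-concave measures on $\bR^p$ have potentials with $|\nabla U-\nabla U'|\le\beta$ everywhere, then their $W_2$ distance is at most $\beta/\alpha$. This follows by combining the Talagrand and logarithmic Sobolev inequalities~\cite{bgl}.

\item[(F3)] Suppose that $H\succeq\id/2$ and $\norm{\nabla^2U-H}\le\beta\le1/4$ on $\bR^p$. Then the measure proportional to $e^{-U}$ is the image of $\calN(0,\id)$ under a map $T$ with $\norm{\nabla T-H^{-1/2}}=\calO(\beta)$. To see this, use Caffarelli's theorem~\cite{caffarelli}: the optimal transport map is $\sqrt{\alpha_1/\alpha_2}$-Lipschitz if the source potential has Hessian at most $\alpha_1\id$ and the target potential has Hessian at least $\alpha_2\id$. After rescaling by $H^{1/2}$, apply it to the map and to its inverse. The Jacobian is symmetric and positive, so it is $\id+\calO(\beta)$.

\item[(F4)] Consider a martingale of vectors or matrices of dimension at most $n$, starting at zero. If its increments have norm at most $\beta_1$ and its predictable quadratic variations have norm at most $\beta_2^2$, then its final norm is $\lesssim\beta_1+\beta_2$ except with negligible probability. This is the matrix Freedman inequality~\cite{tropp}.

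\item[(F5)] The singular values of a $p\times p'$ standard Gaussian matrix with $p\ge p'$ lie within $\sqrt{p'}+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$~\cite{vershynin}.

\item[(F6)] Suppose that $\norm{\nabla^2U(x)-\nabla^2U(x_0)}\le\beta$ for $|x-x_0|\le2\kappa$. Then there is a function $\tilde U$, equal to $U$ for $|x-x_0|\le\kappa$, with $\norm{\nabla^2\tilde U-\nabla^2U(x_0)}=\calO(\beta)$ everywhere. It is obtained by multiplying the second-order Taylor remainder by a smooth radial cutoff. The constant does not depend on the dimension.
\end{itemize}

\begin{lemma}[Random frames]\label{lem:frames}
Each of the following holds with probability $1-o(1)$.
\begin{itemize}
\item[(a)] Let $v_d$ be at most $3n$ independent $\calN(0,\id/p)$ vectors in $\bR^p$. Then, simultaneously for all weights $\beta_d\in[0,1]$,
\begin{equation}\label{eq:frame}
\Big\|\sum_d\beta_dv_dv_d^T\Big\|\lesssim1+\frac1p\sum_d\beta_d .
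\end{equation}
\item[(b)] Let $\Lambda^2\le p\le n$, and let $b_1,\dots,b_n$ be $3\times p$ matrices with independent $\calN(0,1/p)$ entries. For $B\subseteq[n]$, let $b_B$ be the matrix obtained by stacking the $b_j$ with $j\in B$. Then, for every family of $t\ge100p\log n$ disjoint blocks of size at most $r$, and all $F_B\succeq0$ with $\Tr F_B\ge\phi>0$, the matrix $\sum_Bb_B^TF_Bb_B$ has fewer than $\Lambda^2$ eigenvalues below $\phi t/(2p\Lambda^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (F5) and a union bound, the sum of $v_dv_d^T$ over any $j$ indices has norm at most $3(1+j/p+8j\log n/p)$. Integrating over the level sets of the weights gives Eq.~\eqref{eq:frame}.

(b) Put $q=\Lambda^2$ and fix a $p\times q$ isometry $Y$. By (F5), the smallest of the $3|B|$ singular values of $b_BY$ is below $2/\sqrt p$ with probability at most $2e^{-q/8}$. There are at most $n^r$ blocks, and disjoint blocks are independent. Hence the probability that this happens for some $j$ disjoint blocks is at most $e^{-jq/10}$.

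The isometries have a $(1/n)$-net of size at most $n^{2pq}$ in operator norm, and $\norm{b_B}=\calO(1)$ by the proof of (a). Take $j=\lceil30p\log n\rceil$ and a union bound over the net. For every isometry $Y$, it follows that $b_BYY^Tb_B^T\succeq\id/p$ for all but $j\le t/2$ blocks of any disjoint family. Therefore
\begin{equation}
\Tr\Big[Y^T\Big(\sum_Bb_B^TF_Bb_B\Big)Y\Big]\ge\frac{\phi t}{2p}.
\end{equation}
Choosing the $q$ lowest eigenvectors as the columns of $Y$ proves the claim.
\end{proof}

\section{Transforming inference problems into metrology problems}\label{app:embedding}

We split a protocol into a first stage and a continuation. The first stage has record $y$ and effects $E_y$, where $E_y$ acts on the set $S_y$ of qubits measured so far. The complete measurement has effects $M_{yy'}$ with $\sum_{y'}M_{yy'}=E_y$.

\begin{lemma}[Residual bound]\label{lem:residual}
Suppose that $\ket{\partial_i\psi}=\mathrm i\ket{u_i}$. For every continuation and every function $\hat x(y)\in\bR^m$,
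\begin{equation}
\Tr I\le4\sum_{y,i}\big\|E_y^{1/2}\big(\ket{u_i}-\hat x_i(y)\ket\psi\big)\big\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\ket\chi=\ket{u_i}-\hat x_i(y)\ket\psi$. Since $\hat x_i(y)$ is real, $\partial_ip_{yy'}=-2\operatorname{Im}\bra\psi M_{yy'}\ket\chi$. The Cauchy--Schwarz inequality gives $(\partial_ip_{yy'})^2\le4p_{yy'}\bra\chi M_{yy'}\ket\chi$. Divide by $p_{yy'}$ when it is positive, and sum over $y'$, $y$, and $i$.
\end{proof}

\begin{lemma}[Pure states with prescribed marginals]\label{lem:embedding}
Let $x\in\bR^m$ be random, with $m\le n$ and $\E|x|^4\le4n^2$. Let $\rho=\rho_1\otimes\dots\otimes\rho_n$ be a random product state, jointly distributed with $x$, such that always $\norm{\rho_j}\le1-\delta/2$. Let $1\le s\le\delta n/(100\log n)$ be an integer. There are vectors $\ket{u_0},\dots,\ket{u_m}$ on $n$ qubits with the following properties.
\begin{itemize}
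\item[(a)] With $\ket\Phi=\sum_{i=0}^m\ket{u_i}\otimes\ket i$ and $\ket{f_x}=\ket0+\sum_{i=1}^mx_i\ket i$,
\begin{equation}\label{eq:marginals}
\sum_{S\subseteq[n],\,|S|\le s}\Big\|\Tr_{S^c}\proj\Phi-\E\big[\rho_S\otimes\proj{f_x}\big]\Big\|_1\le n^{-10}.
\end{equation}
\item[(b)] Consider any first stage that measures at most $s$ qubits. Let $\mmse=\E|x-\E[x|y]|^2$, where $y$ is its record on $\rho$. There is a function $\hat x(y)$ with $|\hat x(y)|\le n$ and
\begin{equation}\label{eq:embedding}
\sum_y\sum_{i=1}^m\big\|E_y^{1/2}\big(\ket{u_i}-\hat x_i(y)\ket{u_0}\big)\big\|^2\le2\,\mmse+9 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Draw $\ket\Phi$ from the circular complex Gaussian distribution with covariance $\E[\rho\otimes\proj{f_x}]$. Each difference in Eq.~\eqref{eq:marginals} then has mean zero. By Wick's formula, its root mean square Hilbert--Schmidt norm is
\begin{equation}
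\big\|\E[(1+|x|^2)\rho_{S^c}]\big\|_2\le3n(1-\delta/2)^{(n-s)/2}\le3n\,e^{-\delta n/5}\le3n^{1-20s}.
\end{equation}
Passing to the trace norm costs a factor at most $\sqrt{2^s(m+1)}$, and there are at most $(n+1)^s$ sets. The sum in Eq.~\eqref{eq:marginals} thus has expectation at most $n^{-10}$. Fix a vector that meets this bound.

(b) Let $\hat x(y)$ be the projection of $\E[x|y]$ onto the ball of radius $n$. Then
\begin{equation}
\E|x-\hat x|^2\le2\,\mmse+2\,\E\big[|x|^2\mathbf 1_{|x|>n}\big]\le2\,\mmse+8 .
\end{equation}
The left side of Eq.~\eqref{eq:embedding} equals $\sum_y\bra\Phi E_y\otimes O_y\ket\Phi$, where
\begin{equation}
O_y=\sum_{i=1}^m\big(\ket i-\hat x_i(y)\ket0\big)\big(\bra i-\hat x_i(y)\bra0\big),\qquad0\preceq O_y\preceq2n^2\id .
\end{equation}
For each set $S$, the operator $\sum_{y:S_y=S}E_y\otimes O_y$ acts only on $S$ and the auxiliary register, and has norm at most $2n^2$. By (a), replacing $\proj\Phi$ with $\E[\rho\otimes\proj{f_x}]$ changes the total by at most $2n^{-8}$. After this replacement the total is $\E|x-\hat x|^2$.
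\end{proof}

\section{Lower bound for few-qubit protocols}\label{app:lower}

\subsection{Results and remarks}

\begin{theorem}[Few-qubit lower bound]\label{thm:formal}
Let $n$ be large, $1\le r\le n$, and $1\le m\le n/\Gamma$, where $\Gamma$ is given by Eq.~\eqref{eq:gamma} with a sufficiently large absolute constant $C$. There are orthonormal $n$-qubit vectors $\ket{u_0},\dots,\ket{u_m}$ such that the model
\begin{equation}\label{eq:model}
\ket{\psi(\theta)}=\frac{\ket{u_0}+\mathrm i\sum_{i=1}^m\theta_i\ket{u_i}}{\sqrt{1+|\theta|^2}}
\end{equation}
has the following properties at $\theta=0$. Its QFI matrix is $J=4\id$, and a projective measurement attains it. Every $r$-qubit protocol has $\Tr(J^{-1}I)\le\Gamma$. The same bound holds if the restriction on block size is lifted once at least $n/\log n$ qubits have been measured.
\end{theorem}

We add two remarks.
\begin{itemize}
\item The last assertion covers conditional fidelity estimation even when its final joint measurement acts on half of the qubits. Ref.~\cite{mao} shows that such a protocol with certification gap $\Delta$ gives overhead $4\Delta$, so $\Delta\ge m/(4\Gamma)$ for $\ket{u_0}$. A lower bound on $\Delta$ alone would not give the theorem, which also covers measurements that do not come from a certification test.
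\item Some definitions of the CFI assign the limiting value $4\bra{\partial_i\psi}M_y\ket{\partial_i\psi}$ to an outcome of probability zero. The right side of Lemma~\ref{lem:residual} includes these terms, so the theorem holds with that definition too.
\end{itemize}

\subsection{The encoding}

The encoding has $L$ levels. We set
\begin{gather}
R=\Lambda^{C_0},\qquad L=\Big\lceil\sqrt{\log n/\log R}\,\Big\rceil+1,\qquad A=R^L,\\
D=A^{15},\qquad N=LmD,\qquad c=A^{-2},\qquad\lambda=\log n,\\
P_k=A^k,\qquad\omega_k^2=\frac{30P_k}{c^2D},\qquad t_k=NA^{10}R^k,\qquad a_k^2=\frac{\sqrt R\,N}{t_k}.
\end{gather}
Level $k$ has frequency $\omega_k$ and coupling strength $a_k$. After $t_k$ steps it will give inverse variance $P_k$ in most directions of $x$.

The exponents hidden in $\lesssim$ below do not depend on the integer $C_0$. We take $C_0$ large enough that each hidden factor is at most $R^{1/4}$. We then take the constant in Eq.~\eqref{eq:gamma} large enough that $A^{27}\le\Gamma$. It follows that
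\begin{equation}\label{eq:sizes}
L\le\Lambda,\qquad mA^{27}\le n,\qquad n\le P_{L-1}\le P_L\le n^2,\qquad a_1\le A^{-5},\qquad a_1^2t_L/N\le A .
\end{equation}

Partition $[N]$ into $L$ levels of size $mD$, and let $k(d)$ be the level of the index $d$. Let $\sfa$ be the $N\times N$ diagonal matrix with entries $a_{k(d)}$. By Lemma~\ref{lem:frames} and (F5), we can fix the following objects:
\begin{itemize}
\item vectors $v_1,\dots,v_N\in\bR^m$ satisfying Eq.~\eqref{eq:frame} with $p=m$, and with $\sum_{d:k(d)=k}v_dv_d^T\succeq(D/2)\id$ for every $k$;
\item matrices $b_1,\dots,b_n$ satisfying Lemma~\ref{lem:frames}(b) with $p=N$, whose rows satisfy Eq.~\eqref{eq:frame}.
\end{itemize}

\textbf{Hidden variables}.--- Draw $x\sim\calN(0,\id_m)$. Given $x$, draw $w\in\bR^N$ with density
\begin{equation}\label{eq:prior}
\gamma(w)\prod_{d=1}^N\big(1+c\,h(w_d,\varphi_d)\big),\qquad\varphi_d=\omega_{k(d)}\,v_d\cdot x,
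\end{equation}
where $\gamma$ is the standard Gaussian density and
\begin{equation}
h(w_d,\varphi)=\sin(\lambda w_d)\cos\varphi+\sin(2\lambda w_d)\sin\varphi .
\end{equation}
We call the factors in Eq.~\eqref{eq:prior} \emph{fringes}. Because $h$ is odd in $w_d$, the density is normalized and $|w|$ has the same distribution as under $\gamma$. Any product of fringes lies between $e^{-N}$ and $e^N$.

\textbf{Qubit states}.--- Let $\delta=1/(8r)$, $\varepsilon=1/(20r)$, and $\tau=(1-\delta)\proj0+\delta\proj1$. For $\zeta\in[-2,2]^3$, define
\begin{equation}
\rho(\zeta)=\tau^{1/2}\big(\id+\varepsilon\,\zeta\cdot O\big)\tau^{1/2},\qquad O=\big(X,\ Y,\ \proj1-\delta\id\big).
\end{equation}
This operator has trace one and dominates $\tau/2$. It is therefore a state with $\norm{\rho(\zeta)}\le1-\delta/2$. Qubit $j$ is prepared in the state
\begin{equation}
\rho_j=\rho\big(\sin(b_j\sfa w)\big),
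\end{equation}
where the sine acts on each component.

Fix a deterministic $r$-qubit protocol with rank-one POVMs, and run it on $\bigotimes_j\rho_j$. Let $y_k$ be its record after $t_k$ steps. Our goal is to bound the error of inferring $x$ from $y_L$.

\subsection{Every block reveals information}

Consider a rank-one POVM $\{\proj z\}$ on a block $B$. Set $p_0(z)=\bra z\tau^{\otimes B}\ket z$ and $\ket{\tilde z}=(\tau^{1/2})^{\otimes B}\ket z/\sqrt{p_0(z)}$. On the state $\bigotimes_{j\in B}\rho(\sin s_j)$, the outcome $z$ has probability $p_0(z)e^{f_z(s)}$, where
\begin{equation}
f_z(s)=\log\bra{\tilde z}\bigotimes_{j\in B}\big(\id+\varepsilon\sin(s_j)\cdot O\big)\ket{\tilde z}.
\end{equation}
The argument of the logarithm lies in $[1/2,2]$. Hence the derivatives of $f_z$ up to third order are $\lesssim1$, uniformly in $s$ and in the POVM. Let $F_B$ be the CFI matrix for $s$ at $s=0$. Differentiating $\sum_zp_0(z)e^{f_z(s)}=1$ gives
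\begin{equation}\label{eq:score}
\E_{p_0}\nabla f_z(0)=0,\qquad-\E_{p_0}\nabla^2f_z(0)=F_B .
\end{equation}

\begin{lemma}\label{lem:block}
Every rank-one POVM on a block with $1\le|B|\le r$ has $\Tr F_B\ge\varepsilon^2\delta/4$.
\end{lemma}

\begin{proof}
Let $\sigma_j=\ket0\!\bra1_j$, $\hat n_j=\sigma_j^\dagger\sigma_j$, and $\hat n=\sum_{j\in B}\hat n_j$. Angle brackets denote expectations in $\ket{\tilde z}$. Then
\begin{equation}
\Tr F_B=\varepsilon^2\,\E_{p_0}\sum_{j\in B}\Big(4|\langle\sigma_j\rangle|^2+(\langle\hat n_j\rangle-\delta)^2\Big).
\end{equation}
Put $\nu=\langle\hat n\rangle$ and $\chi=\langle\hat n(\hat n-1)\rangle$. Split $\ket{\tilde z}=\ket{z_0}+\ket{z_1}+\ket{z_2}$ into parts with no excitation, one excitation, and at least two excitations. Then
\begin{equation}
\langle\sigma_j\rangle=\bra{z_0}\sigma_j\ket{z_1}+\big(\bra{z_1}+\bra{z_2}\big)\sigma_j\ket{z_2}.
\end{equation}
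The squared moduli of the first term sum over $j$ to $\norm{z_0}^2\norm{z_1}^2$. Those of the second sum to at most $\bra{z_2}\hat n\ket{z_2}\le\chi$. We also have $\norm{z_0}^2\ge1-\nu$ and $\nu-\chi\le\norm{z_1}^2\le\nu$. Consequently,
\begin{equation}
\sum_j|\langle\sigma_j\rangle|^2\ge\tfrac12\norm{z_0}^2\norm{z_1}^2-\chi\ge\tfrac12(\nu-\nu^2)-\tfrac32\chi .
\end{equation}
The states $\ket{\tilde z}$ average to $\tau^{\otimes B}$. Thus $\E\nu=|B|\delta\le1/8$ and $\E\chi\le(|B|\delta)^2$, which gives
\begin{equation}
\E\sum_j|\langle\sigma_j\rangle|^2+\tfrac12\Var\nu\ge\tfrac12|B|\delta-2(|B|\delta)^2\ge\tfrac14|B|\delta .
\end{equation}
Since $\Var\nu\le|B|\sum_j\E(\langle\hat n_j\rangle-\delta)^2$, the left side is at most $|B|\Tr F_B/\varepsilon^2$.
\end{proof}

\subsection{The likelihood of the auxiliary vector}

Fix $1\le k\le L$ and a record $y_k$. Sums over $B$ now run over the $t_k$ blocks in this record, and $S$ is their union. The likelihood of $w$ is proportional to $e^{\ell(w)}$, where
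\begin{equation}
\ell(w)=\sum_Bf_{z_B}(b_B\sfa w).
\end{equation}
Define $Q=-\nabla^2\ell(0)$ and $F=\sum_Bb_B^TF_Bb_B$.

\begin{lemma}\label{lem:w}
For every record, $\norm{\nabla^2\ell(w)+Q}\lesssim A^{-2}$ whenever $|w|\le2A^2\sqrt N$. Moreover, except with negligible probability, $y_k$ belongs to the set $\calG_k$ of records satisfying
\begin{equation}\label{eq:good}
Q\succeq\sfa F\sfa-A^{-2}\id,\qquad|\nabla\ell(0)|\le A^{3/2}\sqrt N,\qquad\Pr\big[|w|>A^2\sqrt N\,\big|\,y_k\big]\le e^{-5N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta_B=\min(1,|b_B\sfa w|)$. Equation~\eqref{eq:frame} gives $\norm{b_B}\lesssim1$ and $\norm{b_S}^2\lesssim t_k/N$. Hence
\begin{equation}
\sum_B\beta_B^2\lesssim a_1^2|w|^2\,\frac{t_k}N,\qquad\sum_B\beta_B\lesssim\frac{t_ka_1|w|}{\sqrt N}.
\end{equation}
A second use of Eq.~\eqref{eq:frame}, together with Eq.~\eqref{eq:sizes}, yields
\begin{equation}\label{eq:beta}
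\Big\|\sum_B\beta_B\,\sfa b_B^Tb_B\sfa\Big\|\lesssim a_1^2+\frac{Aa_1|w|}{\sqrt N}.
\end{equation}
The first assertion follows because $\norm{\nabla^2f_z(s)-\nabla^2f_z(0)}\lesssim\min(1,|s|)$.

Now condition on the true $w$. Except with negligible probability, $|w|\le2\sqrt N$. Given the past, the outcome on the next block $B$ has total variation distance $\lesssim\beta_B$ from $p_0$. By Eq.~\eqref{eq:score}, the conditional means of $\nabla f_{z_B}(0)$ and $-\nabla^2f_{z_B}(0)$ are $0$ and $F_B$, up to errors $\lesssim\beta_B$.

It follows that $Q-\sfa F\sfa$ is a martingale plus a drift, and the drift has norm $\lesssim A^{-4}$ by Eq.~\eqref{eq:beta}. The martingale has increments $\lesssim a_1^2$ and predictable variation $\lesssim a_1^4t_k/N\le A^{-9}$. Fact (F4) gives the first condition in Eq.~\eqref{eq:good}.

Similarly, the drift of $\nabla\ell(0)$ has norm $\lesssim a_1\norm{b_S}(\sum_B\beta_B^2)^{1/2}\lesssim A\sqrt N$. By (F4), its martingale part has norm $\lesssim a_1\sqrt{t_k}\le\sqrt{AN}$. This gives the second condition. The third follows from Markov's inequality, since $\Pr[|w|>A^2\sqrt N]\le e^{-6N}$.
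\end{proof}

Write $p$ for the joint law of the hidden variables and the record. Write $p^{(k)}$ for the law obtained by deleting the fringes of all levels above $k$.

\begin{lemma}[Higher levels are hidden]\label{lem:hidden}
For every $x$ and $y_k$, we have $p(y_k|x)=(1\pm\negl)\,p^{(k)}(y_k|x)$.
\end{lemma}

\begin{proof}
There is nothing to prove for $k=L$, so let $k<L$. The map $\zeta\mapsto\rho(\zeta)$ is affine. For $\xi\sim\calN(0,\id_3)$ we therefore have
\begin{equation}
\rho(\sin s)=\E_\xi\,\rho\big(\sqrt e\,\sin(s+\xi)\big),
\end{equation}
and the operators on the right are states because $\sqrt e<2$. As a function of $w$, the likelihood $p(y_k|w)$ is thus a nonnegative mixture of the functions $e^{-|\upsilon-b_S\sfa w|^2/2}$, with $\upsilon\in\bR^{3|S|}$.

Fix $\upsilon$ and the coordinates of $w$ in levels at most $k$. Under the weight $\gamma(w)e^{-|\upsilon-b_S\sfa w|^2/2}$, the remaining coordinates are Gaussian. Their inverse covariance is at most $2\id$, because $a_{k+1}^2\norm{b_S}^2\lesssim R^{-1/2}$. They can therefore be written as $w'+\xi'$, where $\xi'\sim\calN(0,\id/2)$ is independent of $w'$.

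Averaging over $\xi'$ acts on each fringe separately and damps both of its sines by a factor at most $e^{-\lambda^2/4}$. The product of the fringes above level $k$ consequently averages to $1\pm\calO(Ne^{-\lambda^2/4})$. Integrating over the fixed variables proves the lemma.
\end{proof}

\subsection{The shape of the posterior}

Set
\begin{equation}
\eta=A^{-1/2},\qquad\kappa_k^2=\frac{A^2m}{P_k},\qquad U_0(x)=\frac{|x|^2}2 .
\end{equation}
The next lemma shows that the log-posterior of $x$ is nearly quadratic on balls of radius about $\kappa_{k-1}$. Its curvature is large in most directions and nearly increasing in time.

\begin{lemma}\label{lem:posterior}
For $1\le k\le L$ and $y_k\in\calG_k$, there is a smooth function $U_k$ on $\bR^m$, with $\norm{\nabla^2U_k}\le n^{\calO(1)}$, such that:
\begin{itemize}
\item[(i)] The posterior density of $x$ given $y_k$ is proportional to $(1\pm\negl)\,e^{-U_k(x)}$, uniformly in $x$.
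\item[(ii)] $\norm{\nabla^2U_k(x)-\nabla^2U_k(x')}\le\eta P_{k-1}$ whenever $|x-x'|\le6\kappa_{k-1}$.
\end{itemize}
Except with negligible probability over $(x,y_k)$, the following also hold at the true $x$:
\begin{itemize}
\item[(iii)] $\nabla^2U_k(x)$ has at most $A$ eigenvalues below $P_k$.
\item[(iv)] $\nabla^2U_k(x)\succeq\nabla^2U_j(x)-3\eta P_{k-1}\id$ for every $0\le j<k$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof, sums over $d$ are restricted to $k(d)\le k$. Let $g=\log(1+ch)$, with subscripts denoting partial derivatives. All derivatives of $g$ of orders one to three are $\lesssim c$.

\textbf{Part (i)}.--- By Lemma~\ref{lem:w} and (F6), there is a function $\tilde\ell$ that equals $\ell$ for $|w|\le A^2\sqrt N$ and satisfies $\norm{\nabla^2\tilde\ell+Q}\lesssim A^{-2}$ everywhere. Define a probability measure $\mu_x$, its normalization $\mathcal Z(x)$, and the function $U_k$ by
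\begin{equation}
\mu_x(\mathrm dw)=\frac{\gamma(w)}{\mathcal Z(x)}\exp\Big(\tilde\ell(w)+\sum_dg(w_d,\varphi_d)\Big)\mathrm dw,\qquad U_k(x)=\frac{|x|^2}2-\log\mathcal Z(x).
\end{equation}
The Hessian of the potential of $\mu_x$ differs from $\id+Q$ by $\lesssim A^{-2}$ in norm. By Eq.~\eqref{eq:good}, it is at least $(\id+\sfa F\sfa)/2$. The gradient bound in Eq.~\eqref{eq:good} then places the mode of $\mu_x$ within $3A^{3/2}\sqrt N$ of the origin. By (F1), $\mu_x$ gives negligible mass to $|w|>A^2\sqrt N$.

The same region has mass at most $e^{-N}$ under $p^{(k)}(w|x,y_k)$, for every $x$. Indeed, the bounds on products of fringes show that this density is at most $e^{4N}p(w|y_k)$, and Eq.~\eqref{eq:good} applies. Inside the ball, $\ell$ and $\tilde\ell$ agree. Hence $\mu_x$ is negligibly close to $p^{(k)}(\cdot|x,y_k)$ in total variation, and $\mathcal Z(x)$ is proportional to $(1\pm\negl)\,p^{(k)}(y_k|x)$. Lemma~\ref{lem:hidden} now gives (i).

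\textbf{Part (ii)}.--- Fix a unit vector $e\in\bR^m$ and put $\alpha_d=\omega_{k(d)}\,v_d\cdot e$. Differentiating twice in the direction $e$ gives
\begin{equation}\label{eq:hessian}
\partial_e^2U_k(x)=1-\E_{\mu_x}\sum_d\alpha_d^2\,g_{\varphi\varphi}(w_d,\varphi_d)-\Var_{\mu_x}\Big(\sum_d\alpha_d\,g_\varphi(w_d,\varphi_d)\Big).
\end{equation}
In particular, the Hessian is polynomially bounded. Equation~\eqref{eq:frame} implies, for weights $\beta_d\in[0,1]$,
\begin{equation}\label{eq:weights}
\sum_d\beta_d\alpha_d^2\lesssim\frac{P_k}{c^2D}\Big(1+\frac1m\sum_d\beta_d\Big).
\end{equation}
Let $|x-x'|\le6\kappa_{k-1}$, and let $\varphi,\varphi'$ be the corresponding vectors of phases in levels at most $k$. Equation~\eqref{eq:weights}, applied in the direction of $x-x'$, gives
\begin{equation}\label{eq:phases}
|\varphi-\varphi'|^2\lesssim\frac{P_k\kappa_{k-1}^2}{c^2}=A^7m .
\end{equation}
The gradients of the potentials of $\mu_x$ and $\mu_{x'}$ differ by $\lesssim c|\varphi-\varphi'|$. By (F2), $W_2(\mu_x,\mu_{x'})\le|\varphi-\varphi'|$.

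To compare the expectation terms in Eq.~\eqref{eq:hessian}, couple $w\sim\mu_x$ and $w'\sim\mu_{x'}$ optimally. Put $\beta_d=\E\min(1,|w_d-w_d'|+|\varphi_d-\varphi_d'|)$. Then $\sum_d\beta_d\le2\sqrt N|\varphi-\varphi'|\lesssim A^{11}m$. By Eq.~\eqref{eq:weights}, the two expectations differ by
\begin{equation}
\lesssim c\sum_d\beta_d\alpha_d^2\lesssim\frac{P_kA^{11}}{cD}=\frac{P_k}{A^2}.
\end{equation}

To compare the variance terms, use (F3) to represent $\mu_x$ and $\mu_{x'}$ as images $T(\xi)$ and $T'(\xi)$ of one standard Gaussian vector. Both Jacobians differ from $(\id+Q)^{-1/2}$ by $\lesssim A^{-2}$. Thus $T-T'$ has Lipschitz constant $\lesssim A^{-2}$, and its mean has norm at most $W_2(\mu_x,\mu_{x'})$. Applying (F1) to each coordinate gives
\begin{equation}\label{eq:maps}
\E|T-T'|^2\lesssim A^{-4}N .
\end{equation}
Let $\Sigma(\xi)=\sum_d\alpha_dg_\varphi(T_d(\xi),\varphi_d)$. Its gradient is $(\nabla T)^T\zeta$, where $\zeta_d=\alpha_dg_{\varphi w}(T_d,\varphi_d)$ in levels at most $k$ and $\zeta_d=0$ otherwise. Define $\Sigma'$ and $\zeta'$ in the same way from $x'$. Equation~\eqref{eq:weights} gives $|\zeta|^2,|\zeta'|^2\lesssim P_k$.

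Now take $\beta_d=\E\min(1,|T_d-T'_d|^2+|\varphi_d-\varphi'_d|^2)$. Equations~\eqref{eq:phases} and~\eqref{eq:maps} give $\sum_d\beta_d\lesssim A^{-4}N$, so
\begin{equation}
\E|\zeta-\zeta'|^2\lesssim c^2\sum_d\beta_d\alpha_d^2\lesssim A^{-4}P_k .
\end{equation}
By (F1), $\Var(\Sigma+\Sigma')\lesssim P_k$ and $\Var(\Sigma-\Sigma')\lesssim A^{-4}P_k$. The Cauchy--Schwarz inequality yields $|\Var\Sigma-\Var\Sigma'|\lesssim P_k/A^2$. Since $P_k/A^2=P_{k-1}/A$, the two comparisons prove (ii).

\textbf{Part (iii)}.--- The expectation term in Eq.~\eqref{eq:hessian}, including its sign, is the quadratic form of $\E_{\mu_x}\mathsf K$, where
\begin{equation}
\mathsf K(x,w)=-\sum_d\omega_{k(d)}^2\,g_{\varphi\varphi}(w_d,\varphi_d)\,v_dv_d^T .
\end{equation}
Given $x$ alone, the coordinates $w_d$ are independent and
\begin{equation}
-\E g_{\varphi\varphi}=\E g_\varphi^2=c^2\,\E_\gamma\frac{h_\varphi^2}{1+ch}\ge\frac{c^2}3,
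\end{equation}
because $\E_\gamma h_\varphi^2=1/2+o(1)$. The terms of level $k$ therefore give $\E[\mathsf K|x]\succeq5P_k\id$. By (F4), the fluctuation of $\mathsf K$ is $\lesssim c\,\omega_k^2\sqrt D\lesssim P_k/A^5$. Hence $\mathsf K\succeq4P_k\id$ except with negligible probability.

By Markov's inequality, this event also has negligible failure probability under $p^{(k)}(\cdot|x,y_k)$, for all pairs $(x,y_k)$ outside a set of negligible probability. By Lemma~\ref{lem:hidden}, it does not matter whether that set is measured with $p$ or $p^{(k)}$. The matrix $\mathsf K$ is polynomially bounded, so the total variation estimate in part (i) gives
\begin{equation}\label{eq:mean-term}
\E_{\mu_x}\mathsf K\succeq3P_k\id .
\end{equation}

By (F1), the variance in Eq.~\eqref{eq:hessian} is at most $2\,\E\,\zeta^T(\id+\sfa F\sfa)^{-1}\zeta$. Lemmas~\ref{lem:frames}(b) and~\ref{lem:block} provide a number $\phi\gtrsim t_k/N$ and a projection $\Pi_0$ of rank less than $\Lambda^2$ such that $F+\phi\Pi_0\succeq\phi\id$. Therefore
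\begin{equation}\label{eq:resolvent}
(\id+\sfa F\sfa)^{-1}\preceq(\id+\phi\sfa^2)^{-1}+\Upsilon,\qquad\Upsilon=(\id+\sfa F\sfa)^{-1}-\big(\id+\sfa(F+\phi\Pi_0)\sfa\big)^{-1}.
\end{equation}
Here $0\preceq\Upsilon\preceq\id$, and $\Upsilon$ has rank less than $\Lambda^2$.

The vector $\zeta$ is supported on levels at most $k$, where $\phi a_{k(d)}^2\gtrsim\sqrt R$. The first term of Eq.~\eqref{eq:resolvent} thus contributes $\lesssim P_k/\sqrt R$ to the variance, which is at most $P_k$. For fixed $w$, the map $e\mapsto\zeta$ is linear with squared norm $\lesssim P_k$. The second term thus contributes a positive semidefinite quadratic form in $e$ of trace $\lesssim P_k$. At most $A$ eigenvalues of this form exceed $P_k$. Together with Eq.~\eqref{eq:mean-term}, this shows that $\partial_e^2U_k(x)\ge P_k$ for all unit vectors in a subspace of codimension at most $A$.

\textbf{Part (iv)}.--- Let $y_0$ be the empty record. For each fixed $u\in\bR^m$, the ratio
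\begin{equation}
\frac{p(y_k|y_j,x+u)}{p(y_k|y_j,x)}
\end{equation}
has expectation one. Take a symmetric net of the sphere $|u|=\kappa_{k-1}$ with relative resolution $n^{-C'}$, for a large constant $C'$. It has $e^{\calO(m\log n)}$ points. By Markov's inequality, except with negligible probability the logarithm of the ratio is at most $m\log^2n$ at every point of the net.

By (i), this logarithm equals $(U_k-U_j)(x)-(U_k-U_j)(x+u)$ up to a negligible error. Add the inequalities for $u$ and $-u$, and apply Taylor's formula with (ii) for both $U_k$ and $U_j$. The linear terms cancel, leaving
\begin{equation}
\frac{u^T\nabla^2(U_k-U_j)(x)\,u}{|u|^2}\ge-2\eta P_{k-1}-\frac{3m\log^2n}{\kappa_{k-1}^2}=-\Big(2\eta+\frac{3\log^2n}{A^2}\Big)P_{k-1}.
\end{equation}
The Hessians are polynomially bounded, so this extends from the net to all directions and proves (iv).
\end{proof}

\subsection{Performance bound}

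Lemma~\ref{lem:posterior} gives no useful curvature in up to $A$ directions, and the protocol has some control over which directions these are. We bound the variance in those directions by comparing consecutive levels.

\begin{lemma}\label{lem:mmse}
For every deterministic $r$-qubit protocol with rank-one POVMs, $\E|x-\E[x|y_L]|^2\le A^4$.
\end{lemma}

\begin{proof}
Let $\pi_k$ be the posterior of $x$ given $y_k$. We construct measures $\hat\pi_k$, depending only on $y_k$, that are $(P_{k-1}/200)$-log-concave. We will show that $\calE_k=\E\,W_2^2(\pi_k,\hat\pi_k)$ satisfies
\begin{equation}\label{eq:recursion}
\calE_k\le C_1(\calE_{k-1}+A^2)
\end{equation}
for an absolute constant $C_1$. To start, set $P_{-1}=1/A$ and $\hat\pi_0=\pi_0$, so that $\calE_0=0$.

For the step from $k-1$ to $k$, write $P=P_{k-1}$ and $\kappa=\kappa_{k-1}$, and let $\bar x$ be the mean of $\hat\pi_{k-1}$. Note that $\kappa^2\le n$, so negligible terms remain negligible after multiplication by $\kappa^2$.

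\textbf{Consequences of the previous level}.--- Given $y_{k-1}$, couple $x$ optimally with $x'\sim\hat\pi_{k-1}$. By (F1), $x'$ has variance at most $200A/P$ in every direction. For any projection $\Pi$ of rank at most $A$ that depends only on $y_{k-1}$, we obtain
\begin{equation}\label{eq:proj}
\E|\Pi(x-\bar x)|^2\le2\calE_{k-1}+400A^2 .
\end{equation}
Next, $|x-\bar x|\le2\max(|x-x'|,|x'-\bar x|)$. Since $\kappa^2=A^2m/P$, fact (F1) shows that $\E[|x'-\bar x|^2\mathbf 1_{|x'-\bar x|>\kappa/2}]$ is negligible. Hence
\begin{equation}\label{eq:tail}
\E\big[|x-\bar x|^2\mathbf 1_{|x-\bar x|>\kappa}\big]\le4\calE_{k-1}+\negl .
\end{equation}

\textbf{Regular records}.--- Call $y_k$ \emph{regular} if $U_k$ and $U_{k-1}$ are defined and the matrices $H=\nabla^2U_k(\bar x)$ and $H'=\nabla^2U_{k-1}(\bar x)$ satisfy
\begin{equation}\label{eq:regular}
H\succeq H'-5\eta P\id,\qquad H'\succeq-5\eta P\id,\qquad H'\text{ has at most $A$ eigenvalues below $P/2$}.
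\end{equation}
Parts (iii) and (iv) of Lemma~\ref{lem:posterior} give stronger conditions at the true $x$. When $|x-\bar x|\le\kappa$, part (ii) transfers them to $\bar x$ and yields Eq.~\eqref{eq:regular}. (For $k=1$, we have $H'=\id$ and $P=1$.) The probability that $y_k$ is irregular and $|x-\bar x|\le\kappa$ is therefore negligible. For irregular records, let $\hat\pi_k$ be the point mass at $\bar x$. By Eq.~\eqref{eq:tail}, they contribute at most $4\calE_{k-1}+\negl$ to $\calE_k$.

\textbf{The weak directions were already weak}.--- Fix a regular record. Let $\mathcal S$ be the spectral subspace of $H$ for eigenvalues below $P/100$. Let $\Pi$ be the spectral projection of $H'$ for eigenvalues below $P/2$. This projection depends only on $y_{k-1}$. For a unit vector $e\in\mathcal S$, Eq.~\eqref{eq:regular} gives
\begin{equation}
\tfrac12P\,|(\id-\Pi)e|^2-5\eta P\le e^TH'e\le\tfrac1{100}P+5\eta P .
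\end{equation}
It follows that
\begin{equation}\label{eq:overlap}
|\Pi e|\ge\tfrac34|e|\qquad\text{for all }e\in\mathcal S .
\end{equation}

\textbf{Slices}.--- Let $\calB$ be the ball of radius $3\kappa$ around $\bar x$. By Lemma~\ref{lem:posterior}(ii) and (F6), there is a function $\tilde U$, equal to $U_k$ on $\calB$, with $\norm{\nabla^2\tilde U-H}=\calO(\eta P)$ everywhere. For $u\in\mathcal S$, let $\nu_u$ be the probability measure proportional to $e^{-\tilde U}$ on the slice $u+\mathcal S^\perp$. It is $(P/200)$-log-concave. Denote its mean by $\bar x_u$.

The matrix $H$ preserves $\mathcal S$. Viewed as functions on $\mathcal S^\perp$, the potentials of $\nu_u$ and $\nu_{u'}$ therefore have gradients differing by $\calO(\eta P)|u-u'|$. By (F2), their $\mathcal S^\perp$ components are within $|u-u'|/4$ in $W_2$. This implies $W_2(\nu_u,\nu_{u'})\le2|u-u'|$. Together with Eq.~\eqref{eq:overlap}, it also implies $|\Pi(\bar x_u-\bar x_{u'})|\ge|u-u'|/2$. Thus
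\begin{equation}\label{eq:slices}
W_2(\nu_u,\nu_{u'})\le4\,|\Pi(\bar x_u-\bar x_{u'})| .
\end{equation}

Call a slice \emph{central} if the mode of $\nu_u$ is within $2\kappa$ of $\bar x$. Let $\calT$ be the part of $\calB$ covered by central slices. By Lemma~\ref{lem:posterior}(i), the conditional law of $\pi_k$ on $\calB\cap(u+\mathcal S^\perp)$ agrees with $\nu_u$ conditioned on $\calB$, up to a factor $1\pm\negl$. For a central slice, (F1) shows that this law is negligibly close to $\nu_u$ in $W_2$.

For any other slice, the mode of $\nu_u$ conditioned on $\calB$ is farther than $2\kappa$ from $\bar x$. Otherwise it would be an interior point of $\calB$, and hence the unconstrained mode. By (F1), this conditioned measure gives negligible mass to $|x-\bar x|\le\kappa$. We conclude that
\begin{equation}\label{eq:outside}
\pi_k\big(\{|x-\bar x|\le\kappa\}\setminus\calT\big)=\negl .
\end{equation}

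\textbf{The new approximation}.--- If there is no central slice, let $\hat\pi_k$ be the point mass at $\bar x$. Otherwise choose $u_0$ minimizing $|\Pi(\bar x_u-\bar x)|$ over the compact set of central slices, and let $\hat\pi_k=\nu_{u_0}$. Equation~\eqref{eq:slices} gives $W_2(\nu_u,\hat\pi_k)\le8|\Pi(\bar x_u-\bar x)|$ for every central slice. In both cases, $\hat\pi_k$ has second moment at most $9\kappa^2$ about $\bar x$.

Transport $\pi_k$ to $\hat\pi_k$ slice by slice on $\calT$, and by an independent coupling elsewhere. Jensen's inequality on each slice gives
\begin{equation}
W_2^2(\pi_k,\hat\pi_k)\le65\int_{\calT}|\Pi(x-\bar x)|^2\,\mathrm d\pi_k+\int_{\calT^c}\big(2|x-\bar x|^2+18\kappa^2\big)\,\mathrm d\pi_k+\negl .
\end{equation}
Now average over regular records. Because $\Pi$ and $\bar x$ depend only on $y_{k-1}$, the first integral is bounded by Eq.~\eqref{eq:proj}. (Set $\Pi=0$ when $y_{k-1}$ has no regular extension.) By Eq.~\eqref{eq:outside}, the second is at most $20$ times the left side of Eq.~\eqref{eq:tail}, plus a negligible term. This proves Eq.~\eqref{eq:recursion}.

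Iterating gives $\calE_L\le(2C_1)^LA^2\le A^3$, since $2C_1\le R$. Finally, estimate $x$ by the mean of $\hat\pi_L$. By (F1) and Eq.~\eqref{eq:sizes}, the mean squared error is at most $2\calE_L+400m/P_{L-1}\le A^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Apply Lemma~\ref{lem:embedding} to the encoding above, with $s=rt_L$. The hypothesis on $s$ holds because
\begin{equation}
s=rLmA^{26}\le\frac{rLn}A\le\frac{\delta n}{100\log n}.
\end{equation}
The resulting vectors do not depend on the protocol. Take the first $t_L$ steps of a protocol as its first stage. These steps measure fewer than $n/\log n$ qubits, so the restriction on block size applies to all of them. By Lemma~\ref{lem:mmse}, the left side of Eq.~\eqref{eq:embedding} is at most $2A^4+9$.

Since $\E\proj{f_x}=\id$, the term $S=\emptyset$ in Eq.~\eqref{eq:marginals} shows that the Gram matrix of the vectors $\ket{u_i}$ is within $n^{-10}$ of $\id$ in trace norm. Symmetric orthonormalization therefore moves $\ket\Phi$ by at most $n^{-10}$. It changes the square root of the left side of Eq.~\eqref{eq:embedding} by at most $2n^{-9}$.

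Use these orthonormal vectors in Eq.~\eqref{eq:model}. At $\theta=0$ we have $\ket{\partial_i\psi}=\mathrm i\ket{u_i}$ and $J=4\id$, and the condition in Appendix~\ref{app:prelim} shows that $J$ is attained. For any continuation of the first stage, Lemma~\ref{lem:residual} gives
\begin{equation}
\Tr(J^{-1}I)\le3A^4\le\Gamma .\qedhere
\end{equation}
\end{proof}

\section{Lower bound for local fields}\label{app:fields}

\subsection{Results and remarks}

This appendix proves Theorem~\ref{thm:fields}. The exponent $1/2$ there is the largest for which single-qubit readout can lose the whole advantage over the standard quantum limit. To see this, note that every probe in Eq.~\eqref{eq:fields} has $\Tr J\le4\sum_j\Var Z_j\le4n$. If $J\succeq\alpha\id$, then $m\le4n/\alpha$. Estimating one parameter at a time~\cite{zzj} then gives $I\succeq J/m\succeq\alpha^2\id/(4n)$, which exceeds the standard quantum limit when $\alpha>4\sqrt n$.

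\subsection{Performance bound}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
The generators commute and the encoding is a product of single-qubit unitaries. These unitaries can be absorbed into the protocol, so it suffices to treat $\theta=0$. Here $r=1$, and we use an encoding that is linear in $x$.

\textbf{Encoding}.--- Choose $b_1,\dots,b_n$ as in Lemma~\ref{lem:frames}(b), with $p=m$. Let $\mathsf b$ be the $n\times m$ matrix formed by their third rows. By (F5), we may also assume that every row has squared norm at most $2$ and that $\mathsf b^T\mathsf b=(n/m)(\id+o(1))$.

Let $x$ be a standard Gaussian vector conditioned on the symmetric convex set where every component of every $b_jx$ is at most $10\sqrt{\log n}$ in modulus. The conditioning removes probability at most $n^{-20}$, so $x$ has mean zero and covariance $\id+o(1)$. With $\varepsilon=1/(40\sqrt{\log n})$, set
\begin{equation}
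\rho_j=\tfrac12\big(\id+\varepsilon\,(b_jx)\cdot(X,Y,Z)\big).
\end{equation}
The Bloch vectors have length at most $1/2$. Apply Lemma~\ref{lem:embedding} with $\delta=1/2$ and $s=\lfloor n/(200\log n)\rfloor$, and take the probe $\ket\psi=\ket{u_0}/\norm{u_0}$. By Eq.~\eqref{eq:marginals}, $\norm{u_0}^2=1\pm n^{-10}$.

\textbf{Inference error}.--- A rank-one outcome on qubit $j$, with unit Bloch vector $e_j$, multiplies the likelihood by a constant times $1+\varepsilon\,e_j\cdot b_jx$. After $s$ steps, the negative log-posterior therefore has Hessian at least
\begin{equation}
\id+\tfrac49\varepsilon^2\sum_jb_j^Te_je_j^Tb_j
\end{equation}
on its convex support, where the sum runs over the measured qubits. By Lemma~\ref{lem:frames}(b), this sum has fewer than $\Lambda^2$ eigenvalues below $s/(2m\Lambda^2)$. Fact (F1) gives
\begin{equation}\label{eq:linear-mmse}
\mmse\le\Lambda^2+\frac{9m^2\Lambda^2}{2\varepsilon^2s}=\calO(\log^4n).
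\end{equation}

\textbf{Quantum Fisher information}.--- Set $\Xi=\mathsf b(\mathsf b^T\mathsf b)^{-1/2}$ and $\Theta=\varepsilon(\mathsf b^T\mathsf b)^{1/2}$. The columns of $\Xi$ are orthonormal. In the product state with a given $x$, the vector $G$ of generators has mean $\Theta x$ and covariance at most $\id$. After averaging over $x$, its covariance is at least that of $\Theta x$, which is $(1-o(1))\,\varepsilon^2(n/m)\id$.

These moments involve at most two qubits at a time, so Eq.~\eqref{eq:marginals} transfers them to $\ket\psi$ with error $o(1)$. Since $J$ is four times the covariance of $G$,
\begin{equation}
J\succeq\varepsilon^2\frac nm\,\id=\Omega\big(\sqrt n/\log n\big)\,\id .
\end{equation}
The vectors $\mathrm i(G_i-\langle G_i\rangle)\ket\psi$ have real inner products because the generators commute. Thus $J$ is attained, by the condition in Appendix~\ref{app:prelim}.

\textbf{Classical Fisher information}.--- A further use of Eq.~\eqref{eq:marginals} on sets of at most two qubits gives
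\begin{equation}\label{eq:generator}
\sum_i\Big\|G_i\ket{u_0}-\sum_{i'}\Theta_{ii'}\ket{u_{i'}}\Big\|^2=\E\sum_i\Tr\big[\rho\,(G_i-(\Theta x)_i)^2\big]+o(1)\le m+1 .
\end{equation}
Apply Lemma~\ref{lem:residual} to $\ket{\partial_i\psi}=\mathrm iG_i\ket\psi$ with the function $\Theta\hat x(y)$, where $\hat x$ comes from Lemma~\ref{lem:embedding}(b). The triangle inequality and Eqs.~\eqref{eq:embedding}, \eqref{eq:linear-mmse}, and~\eqref{eq:generator} yield
\begin{equation}
\Tr I\le\frac8{\norm{u_0}^2}\Big(m+1+\norm\Theta^2(2\,\mmse+9)\Big)=\calO(m\log^3n),
\end{equation}
because $\norm\Theta^2=\calO(m/\log n)$.
\end{proof}

\end{document}
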